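\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\depth}{depth}

\title{On functions computed on trees with repeated inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A superposition of bivariate functions is described by a binary tree whose leaves are labeled by variables. If no label is repeated, the non-degenerate analytic functions computed on the tree are the solutions of a finite system of partial differential equations. Farhoodi, Filom, Jones and Kording asked whether every architecture admits such a description. We show that it does not, and that no algorithm can replace the equations: for a certain fixed binary tree, it is undecidable whether a given integer polynomial is computed on it. This holds on the cube for every class of node functions between the polynomials and the continuous functions. It also holds for analytic or smooth germs at a point where no first partial derivative vanishes. In contrast, we determine the exact complexity of a generic function of any irredundant network. No choice of other smooth node functions, with no more arguments, reduces the number of nodes, the depth, or the size of the tree expansion. In particular, networks are exponentially more efficient than trees.
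\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A hierarchical computation has two ingredients: a wiring diagram, and a rule at each junction of the diagram. In a neural network the diagram is chosen in advance, while the rules are learned. So it is natural to ask which functions a given diagram can compute when the rules are arbitrary. The simplest diagrams are trees in which every variable is read once. For these, Farhoodi, Filom, Jones and Kording \cite[Theorem 2.2]{FFJK} characterized the analytic superpositions by a finite system of second order partial differential equations (PDEs), under a non-vanishing condition on first derivatives. For general networks they proposed two steps. The first is to expand the network into a tree with repeated labels. The second, posed as \cite[Question 7.2]{FFJK}, is to characterize the resulting superpositions by finitely many PDEs.

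We settle both steps. The second is impossible: Theorems \ref{local} and \ref{global} show that the function space of a single binary tree can encode the halting problem. The first is optimal: Theorem \ref{optimal} shows that a generic function of an irredundant network is computed on no tree smaller than the expansion, which may be exponentially large.

\medskip
\textbf{Related mathematical background.} The study of superpositions goes back to Hilbert's $13^{\rm th}$ problem \cite{Hil}; see \cite{Vit} for a survey. By the Kolmogorov--Arnold theorem \cite{Kol}, a suitable large binary tree with continuous node functions computes every continuous function on the cube. Smaller trees, or smoother node functions, lead to the problem of recognizing what a given scheme computes. Buck \cite{Buc} solved it by PDEs for some small schemes. Filom, Kording and Farhoodi \cite{FKF} found necessary PDEs for all networks whose nodes have fewer arguments than the network has inputs. They conjectured that finitely many PDEs and inequalities are also sufficient, once suitable non-vanishing conditions on derivatives are imposed. For schemes built from addition and univariate analytic functions, Beloshapka \cite{Bel18} gave an algorithm that produces differential equations of the scheme. We know of no earlier undecidability theorem for superpositions of real functions on a fixed scheme. The following works are closest to ours in method or in conclusion.
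\begin{itemize}
\item Denef and Lipshitz \cite{DL} showed that solvability of linear PDEs in power series is undecidable. As in their argument, our local obstruction is a resonance among Taylor coefficients. For finite alphabets, with the network as part of the input, Li \cite{Li} proved that network coding is undecidable.
\item We borrow three devices. Substitutions are expressed by linear equations whose unknowns depend on prescribed variables, as in Becker's example \cite{Bec}. Computations are expressed by Conway's iterations of integers \cite{Con}. Such iterations are turned into functional equations, as Berg and Meinardus \cite{BM} did for the Collatz map. Our contribution is to force \emph{arbitrary} node functions of a tree to solve these equations.
\item Stepanova \cite{Ste} constructed functions of every prescribed depth over addition and univariate analytic functions. Depth separations such as \cite{Tel} hold even for approximation, but restrict the node functions. Theorem \ref{optimal} concerns exact computation and allows all smooth multivariate node functions.
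\item The proof of Theorem \ref{optimal} uses K\"ahler differentials as a differential module, following Johnson \cite{Joh} and Ax \cite{Ax}. Beloshapka \cite{Bel26} has related characteristic sets to superpositions for solutions of linear PDEs with constant coefficients.
\end{itemize}

\medskip
\textbf{Neuroscience motivation.} In the model of \cite{FFJK}, a dendrite is a binary tree and its synapses are the leaves. An axon may contact the same dendrite at several places, and then a label is repeated. Our binary trees repeat only four labels. This is already enough to rule out a general test for what a morphology computes in that model.

\medskip
We state the results in \S\ref{outline} and discuss their scope in \S\ref{discussion}. The definitions and the basic reduction are in \S\ref{trees}. The undecidability theorems are proved in \S\ref{analytic} and \S\ref{continuous}. The lower bounds for networks are proved in \S\ref{neural}, which uses only the definitions of \S\ref{trees}.

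\section{Outline and overview of main results}\label{outline}
Consider the equation
\begin{equation}\label{toy}
\lambda W(x)-W(2x)=\frac{1}{1-x}
\end{equation}
for a germ $W=\sum d_kx^k$. It says that $(\lambda-2^k)d_k=1$ for all $k\geq0$. So it is solvable exactly when $\lambda\notin\{1,2,4,\dots\}$, and the obstruction may occur at an arbitrarily high order. No finite list of polynomial equations and inequalities describes this set of parameters.

A tree appears unable to impose \eqref{toy}, because its node functions are unrelated to each other and none of them is prescribed. Proposition \ref{reduction} overcomes this. It attaches a tree and a polynomial to any linear system of this kind, so that the polynomial is computed on the tree exactly when the system is solvable. We apply it to systems that simulate a computer program.

Throughout, $H$ is a fixed set of positive integers which is recursively enumerable but not recursive; it is specified in \S\ref{conway}.

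\begin{theorem}\label{local}
There are a labeled binary tree $T$ and a family $F_\lambda=F^{(0)}+\lambda F^{(1)}$, $\lambda\in\R$, where $F^{(0)},F^{(1)}$ are polynomials with integer coefficients, with the following properties. All first partial derivatives of $F_\lambda$ equal $1$ at the origin, and:
\begin{enumerate}[(a)]
\item if $\lambda\notin\{2^m:m\in H\}$, then $F_\lambda$ is computed on $T$ near the origin by analytic node functions;
\item if $\lambda\in\{2^m:m\in H\}$, then $F_\lambda$ is not computed on $T$ near the origin by smooth node functions.
\end{enumerate}
There are also such a family and a tree with at most four children per node for which {\rm(b)} holds with ``continuous'' in place of ``smooth''.
\end{theorem}

To answer the question of \cite{FFJK}, we read ``finite system of PDEs'' generously. Consider statements of the form
$$
\big(\mathbf q,(\partial^\beta F(\mathbf q))_{|\beta|\leq r}\big)\in A,
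$$
where $A$ is a semialgebraic set, required either at $\mathbf q=\mathbf 0$ or for all $\mathbf q$ near $\mathbf 0$. A \emph{finite differential criterion} is a finite Boolean combination of such statements. This covers algebraic PDEs, inequalities, non-vanishing conditions and finite case distinctions.

\begin{corollary}\label{no-pde}
No finite differential criterion characterizes the analytic germs at the origin computed on the binary tree of Theorem \ref{local}. Moreover, some polynomial satisfies every algebraic PDE that these germs all satisfy, and yet is not one of them.
\end{corollary}

On a fixed domain, the conclusion no longer depends on the regularity of the node functions, even for binary trees.

\begin{theorem}\label{global}
There are a binary tree $T$ labeled by $n$ variables and a computable sequence $G_1,G_2,\dots$ of polynomials with integer coefficients such that:
\begin{enumerate}[(a)]
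\item if $m\in H$, then $G_m$ is computed on $T$ over $\R^n$ by polynomial node functions;
\item if $m\notin H$, then $G_m$ is not computed on $T$ over $[-1,1]^n$ by continuous node functions.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{undecidable}
Let $T$ be this tree, and let $\mathcal C$ be any class of continuous functions that contains the polynomials. No algorithm decides whether an integer polynomial is computed on $T$ over $[-1,1]^n$ by node functions from $\mathcal C$. Furthermore, for integer polynomials $F$ computed on $T$ by polynomial node functions, no computable function of $F$ bounds the degrees needed at the nodes.
\end{corollary}

These theorems concern carefully chosen functions. Generic functions behave much better. For a network $\cN$, let $L(\cN)$ be the number of leaves of its tree expansion \cite[\S7.1]{FFJK}. Fix $c\geq2$. We call $\cN$ \emph{irredundant of fan-in $c$} if every node has $c$ children and, for some choice of linear node functions, the linear forms entering the various nodes span pairwise distinct $c$-dimensional spaces. Informally, the inputs of each node are independent, and no two nodes receive the same information.

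\begin{theorem}\label{optimal}
Let $\cN$ be irredundant of fan-in $c$. There are an integer $r$ and a non-zero polynomial $\Delta$ in the Taylor coefficients of orders $1,\dots,r$ of the node functions with the following property. Let $F$ be computed on $\cN$ by smooth node functions, and suppose that $\Delta\neq0$ when they are expanded at the values they receive at a point $\mathbf p$. Let $\cN'$ be any network with at most $c$ children per node that computes $F$ near $\mathbf p$ by smooth node functions. Then
\begin{equation}\label{three}
\#\,\mathrm{nodes}(\cN')\geq\#\,\mathrm{nodes}(\cN),\quad
\depth(\cN')\geq\depth(\cN),\quad L(\cN')\geq L(\cN).
\end{equation}
\end{theorem}

\begin{corollary}\label{exponential}
For every $D\geq1$ there is a polynomial in three variables which is computed by a network of at most $3D$ bivariate polynomials, but requires exactly $2^D$ leaves on binary trees with arbitrary smooth node functions.
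\end{corollary}

\section{Discussion}\label{discussion}
The polynomials $F_\lambda$ satisfy the non-vanishing hypothesis of \cite[Theorem 2.2]{FFJK}. So that theorem has no analogue for repeated labels, whatever PDEs are used. Theorem \ref{global} likewise contrasts with the polynomial setting of \cite[\S5.5]{FFJK}, where the degree of the output controls the degrees at the nodes.

We neither prove nor refute the conjecture of \cite{FKF}. It allows non-vanishing conditions of any order, and so may discard a hypersurface of jets. Corollary \ref{no-pde} shows that such an exception is unavoidable, and that no finite number of further cases can account for the discarded functions.

In Theorem \ref{optimal} the bound on depth holds however many nodes $\cN'$ has. Thus, at fixed fan-in, width cannot make up for the loss of even one layer. We obtain no useful bound on $r$, so the node polynomials in Corollary \ref{exponential} may have very large degree. The corollary therefore says nothing about arithmetic formulas for polynomials of low degree.

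All our results concern exact computation. We do not know whether uniform approximability on a fixed tree is decidable. We also do not know whether the exact problem is decidable when each variable is read at most twice.

\section{Tree functions}\label{trees}
\subsection{Terminology}
\begin{itemize}
\item A \emph{network} is a finite acyclic directed graph. Its vertices are the \emph{inputs}, one for each variable, and the \emph{nodes}. Each node has a non-empty ordered list of \emph{children}. One vertex is the \emph{output}.
\item We write $u\leq v$ if $u=v$ or $u$ is a descendant of $v$. Every node is $\leq$ the output.
\item An input has $L=1$ and depth $0$. A node $v$ with children $v_1,v_2,\dots$ has $L(v)=\sum_jL(v_j)$ and $\depth(v)=1+\max_j\depth(v_j)$. For a network we take the values at the output.
\item A \emph{labeled tree} is a rooted tree with a variable at each leaf, repetitions being allowed. It becomes a network when leaves with equal labels are identified, and $L$ is then its number of leaves.
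\end{itemize}
Assign to each node a \emph{node function} of the values of its children. The resulting value at the output is the function \emph{computed} on the network. Continuous node functions need only be defined on the values they receive. In local statements, node functions are germs at those values.

\subsection{From linear systems to trees}
\begin{definition}
Let $\bx=(x_1,\dots,x_d)$ with $d\geq2$, and let $X_1,\dots,X_N$ be non-empty sublists of $\bx$. A \emph{restricted linear system} is a system
\begin{equation}\label{system}
\sum_{i=1}^Np_{ji}(\bx)\,u_i(X_i)=f_j(\bx)\qquad(1\leq j\leq M),
\end{equation}
where the $p_{ji}$ and $f_j$ are real polynomials, and the unknown real function $u_i$ depends only on $X_i$. Its \emph{shape} is $(d,M,X_1,\dots,X_N)$.
\end{definition}

Add an unknown $u_0$, with $X_0=\bx$ and $p_{j0}=0$, and add the equation $u_0+\dots+u_N=1$. This only defines $u_0$ in terms of the other unknowns. With a new variable $z$, put
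$$
P_i=1+\sum_{j=1}^Mz^jp_{ji}(\bx),\qquad f=1+\sum_{j=1}^Mz^jf_j(\bx).
$$
By comparing powers of $z$, the enlarged system is equivalent to
\begin{equation}\label{single}
\sum_{i=0}^NP_i(\bx,z)\,u_i(X_i)=f(\bx,z).
\end{equation}
With further variables $w,t_0,\dots,t_N$, the \emph{polynomial of the system} is
\begin{equation}\label{target}
F=x_1+\dots+x_d+z+w\,f(\bx,z)+\sum_{i=0}^Nt_i\,P_i(\bx,z).
\end{equation}
It has $n=d+N+3$ variables, and all its first partial derivatives equal $1$ at the origin.

The \emph{tree of the system} is built as follows.
\begin{itemize}
\item To form $B_i$, start with a node whose children are the leaves $X_i$, or just with the leaf if $X_i$ is a single variable. Join this to a leaf $w$ by a new node. Join the result to a leaf $t_i$ by another.
\item Let $A_i$ be the tree that evaluates $P_i$ by Horner's rule in $z$. It has one node with children $x_1,\dots,x_d$ for each of the $M+1$ coefficients, and a binary node for each addition and multiplication.
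\item Join $A_i$ and $B_i$ by a node, for each $i$. Then join these $N+1$ nodes and the leaves $x_1,\dots,x_d,z$ by a chain of binary nodes.
\end{itemize}
The resulting labeled tree $T$ depends only on the shape. Its nodes have at most $d$ children, and it is binary when $d=2$. The label $t_i$ occurs only in $B_i$, and $w$ occurs only in $B_0,\dots,B_N$.

\begin{proposition}\label{reduction}
Let $F$ and $T$ be the polynomial and the tree of \eqref{system}.
\begin{enumerate}[(i)]
\item If \eqref{system} has a polynomial solution, then $F$ is computed on $T$ by polynomials. If it has an analytic solution near the origin, then $F$ is computed on $T$ near the origin by analytic node functions.
\item If $F$ is computed on $T$ near the origin by smooth node functions, then \eqref{system} has a smooth solution near the origin.
\item If $F$ is computed on $T$ over $[-\rho,\rho]^n$ by continuous node functions, where $\rho>0$, then \eqref{system} has a continuous solution on $[-\rho,\rho]^d$.
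\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $B_i$ compute $t_i+wu_i(X_i)$ and let $A_i$ compute $P_i$. Multiply these two values, and add along the final chain. By \eqref{single} the output is $F$.

For (ii) and (iii), let $S_i(X_i,w,t_i)$ be the value at the root of $B_i$ in the given representation. The leaves outside the $B_i$ carry only $\bx$ and $z$. Hence
\begin{equation}\label{psi}
F=\Psi\big(\bx,z,S_0(X_0,w,t_0),\dots,S_N(X_N,w,t_N)\big)
\end{equation}
for some function $\Psi$.

(ii) Here $\Psi$ and the $S_i$ are smooth. Write $\Psi_i$ for the derivative of $\Psi$ in the argument $S_i$. Differentiating \eqref{target} and \eqref{psi} gives
$$
P_i=\Psi_i\,\frac{\partial S_i}{\partial t_i},\qquad f=\sum_i\Psi_i\,\frac{\partial S_i}{\partial w}.
$$
Since $P_i=1$ at the origin, $\partial S_i/\partial t_i$ does not vanish there. So the functions
$$
u_i(X_i)=\frac{\partial S_i/\partial w}{\partial S_i/\partial t_i}(X_i,0,0)
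$$
are smooth near the origin and satisfy \eqref{single}.

(iii) On $z=0$ the function $F$ is the sum of the remaining variables. By \eqref{psi}, the continuous map $t\mapsto S_i(X_i,0,t)$ is therefore injective for every value of $X_i$, and hence strictly monotone. Consequently
$$
\big(S_i(X_i,\varepsilon,0)-S_i(X_i,0,-\rho)\big)\big(S_i(X_i,\varepsilon,0)-S_i(X_i,0,\rho)\big)<0
$$
for $\varepsilon=0$. By compactness this also holds for some $\varepsilon\in(0,\rho)$, simultaneously for all $i$ and all $X_i$. So there is a unique $\tau_i(X_i)\in[-\rho,\rho]$ with
$$
S_i\big(X_i,0,\tau_i(X_i)\big)=S_i(X_i,\varepsilon,0).
$$
The graph of $\tau_i$ is compact, so $\tau_i$ is continuous. By \eqref{psi}, for any $(\bx,z)$ the function $F$ takes the same value at $w=\varepsilon$, $t_i=0$ as at $w=0$, $t_i=\tau_i(X_i)$. By \eqref{target} this says $\varepsilon f=\sum_iP_i\tau_i$. Thus $u_i=\tau_i/\varepsilon$ solves \eqref{single}.
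\end{proof}

\subsection{An undecidable iteration}\label{conway}
A finite list of positive fractions defines a partial map $\varphi$ on $\Z$. It multiplies $m$ by the first fraction in the list for which the product is an integer, and it is undefined if there is none. Let $H$ be the set of positive integers $m$ for which some iterate $\varphi^k(m)$ is undefined. Conway \cite{Con} proved that such iterations simulate all computer programs. In particular, \emph{there is a list for which $H$ is not recursive}. Fix such a list. Then $H$ is infinite and recursively enumerable.

Choose a prime $p$ dividing none of the numerators and denominators, and multiply every fraction by $p$. Powers of $p$ do not affect which fraction applies, so $H$ is unchanged. For the new map, still called $\varphi$, we have
\begin{equation}\label{clock}
\ord_p\varphi(m)=\ord_p m+1\qquad\text{whenever $m\neq0$ and $\varphi(m)$ is defined.}
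\end{equation}
The map $\varphi$ preserves signs and fixes $0$.

Let $s$ be a common denominator of the fractions. Which fraction applies to $m$, if any, depends only on $m$ modulo $s$. Let $J\subseteq\{0,\dots,s-1\}$ be the set of residues on which $\varphi$ is defined. If the fraction $q$ applies to $j\in J$, then $a_j=qs$ and $b_j=qj$ are integers, and
\begin{equation}\label{affine}
\varphi(sk+j)=a_jk+b_j\quad(k\in\Z),\qquad 0\leq b_j<a_j.
\end{equation}
We put $E=\{s\}\cup\{a_j:j\in J\}$.

\section{Analytic function setting}\label{analytic}
\subsection{The system}
Take $\bx=(x,y)$. The unknowns of one variable are $U(x)$, $W(x)$, $\widetilde W(y)$, and $U_{a,l}(y)$ for $a\in E$ and $0\leq l<a$. Unknowns denoted by the letter $V$ depend on both variables. Let $\Sigma_\lambda$ be the restricted linear system
\begin{gather}
U(x)-\sum_{l=0}^{a-1}x^lU_{a,l}(y)=(y-x^a)V_a\qquad(a\in E),\label{e1}\\
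U_{s,j}(y)=U_{a_j,b_j}(y)\quad(j\in J),\qquad U_{s,j}(y)=0\quad(j\notin J),\label{e2}\\
\widetilde W(y)-W(x)=(y-x)V',\label{e3}\\
(1-x)\big(U(x)+\lambda W(x)-\widetilde W(y)\big)=1+(y-2x)V''.\label{e4}
\end{gather}

\begin{lemma}\label{taylor}
If $\lambda\notin\{2^m:m\in H\}$, then $\Sigma_\lambda$ has an analytic solution near the origin. Otherwise it has no smooth solution near the origin.
\end{lemma}

\begin{proof}
Given a smooth solution, let $\sum e_mx^m$ and $\sum d_mx^m$ be the Taylor series of $U$ and $W$. Setting $y=x^a$ in \eqref{e1} shows that the Taylor series of $U_{a,l}$ is $\sum_ke_{ak+l}y^k$. By \eqref{affine}, the equations \eqref{e2} then give, for all $m\geq0$,
\begin{equation}\label{invariant}
e_m=e_{\varphi(m)}\ \text{ if $\varphi(m)$ is defined},\qquad e_m=0\ \text{ otherwise}.
\end{equation}
Hence $e_m=0$ for $m\in H$. Setting $y=x$ in \eqref{e3} gives $\widetilde W=W$. Setting $y=2x$ in \eqref{e4} now gives
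\begin{equation}\label{resonance}
e_m+(\lambda-2^m)d_m=1\qquad(m\geq0).
\end{equation}
Therefore $\lambda\neq2^m$ for all $m\in H$.

Conversely, assume this condition. Put $e_m=0$ and $d_m=1/(\lambda-2^m)$ for $m\in H$. Put $e_m=1$ and $d_m=0$ for the other $m\geq0$. These sequences are bounded and satisfy \eqref{invariant} and \eqref{resonance}. So the series for $U$, $U_{a,l}$ and $W=\widetilde W$ converge near $0$ and satisfy \eqref{e2}. They satisfy \eqref{e1}, \eqref{e3} and \eqref{e4} on the curves $y=x^a$, $y=x$ and $y=2x$ respectively. An analytic germ vanishing on a graph $y=h(x)$ is divisible by $y-h(x)$. This provides $V_a$, $V'$ and $V''$.
\end{proof}

\subsection{Proof of the local theorem}
\begin{proof}[Proof of Theorem \ref{local}]
The shape of $\Sigma_\lambda$ does not depend on $\lambda$. Let $T$ be its tree, which is binary, and let $F_\lambda$ be its polynomial \eqref{target}. This polynomial has the required form and first derivatives. Statements (a) and (b) follow from Lemma \ref{taylor} and Proposition \ref{reduction}(i),(ii).

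For the last assertion, let $x,y$ be complex variables and let the unknowns be complex valued. For each unknown $u$ of one variable, add an unknown $\hat u$ of the other variable, an unknown $V_u$ of both, and the equation
$$
u-\hat u=(x-y)V_u.
$$
Taking real and imaginary parts gives a restricted linear system with $d=4$. If $\lambda\notin\{2^m:m\in H\}$, the series in Lemma \ref{taylor} give a holomorphic solution, and hence a real analytic one.

Conversely, take a continuous solution near the origin. Setting $y=x$ in the added equation gives $\hat u=u$. The same equation then shows that the difference quotients of $u$ extend continuously to the diagonal. So every unknown of one variable is holomorphic. The first half of the proof of Lemma \ref{taylor} expands only these unknowns, and it yields $\lambda\notin\{2^m:m\in H\}$. Now apply Proposition \ref{reduction}(i),(iii).
\end{proof}

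\begin{proof}[Proof of Corollary \ref{no-pde}]
The derivatives of $F_\lambda$ are polynomials in $\lambda$ and the variables. So the set of $\lambda$ for which $F_\lambda$ fails a given finite differential criterion is defined by a first order formula over the ordered field $\R$. By the Tarski--Seidenberg theorem \cite{Tar}, it is a finite union of points and intervals. The infinite discrete set $\{2^m:m\in H\}$ is not of this form.

Next, substitute $F_\lambda$ into an algebraic PDE satisfied by all analytic germs computed on $T$. The result is a polynomial in $\lambda$ and the variables. It vanishes identically for infinitely many $\lambda$, hence for all $\lambda$. So $F_{2^m}$ has the stated property for any $m\in H$.
\end{proof}

\section{Polynomial and continuous function setting}\label{continuous}
Continuous functions need not have Taylor series, so we use Fourier series instead. The Fourier coefficients of a solution will record an orbit of $\varphi$. A finite orbit gives a polynomial, while an infinite orbit is incompatible with continuity.

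\subsection{An equation on the circle}
For $m\geq1$, consider the equation
\begin{equation}\label{circle}
\sum_{j=0}^{s-1}\zeta^jg_j(\zeta^s)-\sum_{j\in J}\zeta^{b_j}g_j(\zeta^{a_j})=\zeta^m
\end{equation}
for complex valued functions $g_0,\dots,g_{s-1}$ on the circle $|\zeta|=1$.

\begin{lemma}\label{fourier}
If $m\in H$, then \eqref{circle} has a solution in polynomials with integer coefficients. If $m\notin H$, it has no continuous solution.
\end{lemma}

\begin{proof}
Let the $g_j$ be continuous, and let $e_k$ $(k\in\Z)$ be the Fourier coefficients of the first sum in \eqref{circle}. The $k^{\rm th}$ Fourier coefficient of $g_j$ is $e_{sk+j}$. By \eqref{affine}, equation \eqref{circle} is equivalent to
\begin{equation}\label{flow}
e_k-\sum_{l:\ \varphi(l)=k}e_l=
\begin{cases}1&k=m,\\0&k\neq m.\end{cases}
\end{equation}
Each sum has at most $s$ terms. If $k>0$, then every $l$ in the sum is positive and has $\ord_pl=\ord_pk-1$, by \eqref{clock}. By induction on $\ord_pk$, the equations \eqref{flow} therefore determine $e_k$ uniquely for $k>0$.

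Let $O=\{m,\varphi(m),\varphi^2(m),\dots\}$ be the orbit of $m$. By \eqref{clock} the listed elements are distinct. So $O$ is finite exactly when $m\in H$. Also $m$ has no preimage in $O$, every other element of $O$ has exactly one, and integers outside $O$ have none. Thus the indicator function of $O$ solves \eqref{flow}.

If $m\in H$, this indicator function gives a polynomial solution. If $m\notin H$, uniqueness forces $e_k=1$ for infinitely many $k$. This contradicts the Riemann--Lebesgue lemma.
\end{proof}

\subsection{Proof of the global theorem}
For real functions $A,B$ on $[-1,1]$, define a function on the circle by
$$
[A,B](e^{i\theta})=A(\cos\theta)+i\sin\theta\,B(\cos\theta).
$$
For $a\geq0$ we have $\zeta^a=[C_a,D_a]$, where the Chebyshev polynomials $C_a,D_a\in\Z[x]$ are given by $\cos a\theta=C_a(\cos\theta)$ and $\sin a\theta=\sin\theta\,D_a(\cos\theta)$. So every polynomial in $\zeta$ with real coefficients is $[A,B]$ for a unique pair of real polynomials. Moreover,
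\begin{align}
[A,B]\cdot[\tilde A,\tilde B]&=[A\tilde A+(x^2-1)B\tilde B,\ A\tilde B+\tilde AB],\label{product}\\
[A,B](\zeta^a)&=[A\circ C_a,\ D_a\cdot(B\circ C_a)](\zeta).\label{substitution}
\end{align}

\begin{proof}[Proof of Theorem \ref{global}]
We write \eqref{circle} as a restricted linear system in $(x,y)$. For $0\leq j<s$ and $a\in E$, take unknowns $\alpha_j(y)$, $\beta_j(y)$, $\alpha_{j,a}(x)$, $\beta_{j,a}(x)$, $V_{j,a}(x,y)$, $V'_{j,a}(x,y)$, and impose
\begin{equation}\label{copies}
\begin{split}
\alpha_{j,a}(x)-\alpha_j(y)&=\big(y-C_a(x)\big)V_{j,a},\\
\beta_{j,a}(x)-\beta_j(y)&=\big(y-C_a(x)\big)V'_{j,a}.
\end{split}
\end{equation}
Impose also the two equations obtained by expanding
\begin{equation}\label{components}
\sum_{j=0}^{s-1}[C_j,D_j]\cdot[\alpha_{j,s},D_s\beta_{j,s}]
-\sum_{j\in J}[C_{b_j},D_{b_j}]\cdot[\alpha_{j,a_j},D_{a_j}\beta_{j,a_j}]=[C_m,D_m]
\end{equation}
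by \eqref{product} and equating components. Only the right hand sides $C_m,D_m$ depend on $m$. Let $T$ be the binary tree of this system and $G_m$ its polynomial. The $G_m$ have integer coefficients and are computable from $m$.

Suppose $m\in H$. Write the polynomial solution from Lemma \ref{fourier} as $g_j=[\alpha_j,\beta_j]$, and put $\alpha_{j,a}=\alpha_j\circ C_a$ and $\beta_{j,a}=\beta_j\circ C_a$. Then \eqref{components} holds by \eqref{substitution}. The left hand sides of \eqref{copies} are polynomials divisible by $y-C_a(x)$. So the system has a polynomial solution, and (a) follows from Proposition \ref{reduction}(i).

Suppose next that $G_m$ is computed on $T$ over $[-1,1]^n$ by continuous node functions. By Proposition \ref{reduction}(iii), the system has a continuous solution on $[-1,1]^2$. Since $C_a$ maps $[-1,1]$ into itself, we may set $y=C_a(x)$ in \eqref{copies}. This gives $\alpha_{j,a}=\alpha_j\circ C_a$ and $\beta_{j,a}=\beta_j\circ C_a$. By \eqref{substitution} and \eqref{components}, the continuous functions $g_j=[\alpha_j,\beta_j]$ solve \eqref{circle}. So $m\in H$ by Lemma \ref{fourier}, which proves (b).
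\end{proof}

\begin{proof}[Proof of Corollary \ref{undecidable}]
The polynomial $G_m$ is computed by node functions from $\mathcal C$ exactly when $m\in H$, and $H$ is not recursive. For the second statement, suppose the degrees at the nodes had a computable bound. The existence of polynomial node functions for $G_m$ would then be the solvability over $\R$ of a finite, computable system of polynomial equations with integer coefficients. This is decidable \cite{Tar}, so $H$ would be recursive.
\end{proof}

\section{Application to neural networks}\label{neural}
We attach to each function a set of covectors which depends only on the function. In any representation, this set lies in the union of the spaces spanned by the gradients entering the individual nodes. For generic node functions, these spaces can be recovered one at a time, starting from the output. This forces every other representation to reproduce them.

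\subsection{Characteristic varieties}
In this subsection and the next, node functions are formal power series over $\CC$ without constant term. Let $K$ be the fraction field of $\CC[[x_1,\dots,x_n]]$, with algebraic closure $\overline K$. Let $\Omega$ be the $K$-vector space of K\"ahler differentials of the field extension $K/\CC$, and $\delta:K\to\Omega$ the universal derivation. Elements of $K$ that are algebraically independent over $\CC$ have linearly independent differentials. The Lie derivatives
$$
\partial_k(f\,\delta g)=(\partial_kf)\,\delta g+f\,\delta(\partial_kg)
$$
make $\Omega$ a left module over the ring $\mathcal D=K[\partial_1,\dots,\partial_n]$ of linear differential operators \cite{Joh}.

For $\omega\in\Omega$, let $\Ch(\omega)\subseteq\overline K^n$ be the set of common zeros of the principal symbols of all operators annihilating $\omega$. It is the characteristic variety of the module $\mathcal D\omega$. For a filtered ring whose graded ring is commutative and Noetherian, the characteristic variety of a finitely generated module does not depend on the generators. In a short exact sequence, that of the middle term is the union of the other two \cite[Appendix D]{HTT}. Hence
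\begin{equation}\label{ch}
\Ch(f\omega)=\Ch(\omega)\quad(f\in K\setminus\{0\}),\qquad
\Ch(\omega+\omega')\subseteq\Ch(\omega)\cup\Ch(\omega').
\end{equation}
Also $\Ch(\delta x_j)\subseteq\{0\}$, since every $\partial_k$ annihilates $\delta x_j$.

Let $a=(a_1,\dots,a_e)$ be series without constant term, and let $\Pi(a)\subseteq\overline K^n$ be the span of their gradients. For a series $h$ in $e$ variables, with first partial derivatives $h_1,\dots,h_e$, put
$$
\theta_a[h]=\delta\big(h(a)\big)-\sum_jh_j(a)\,\delta a_j .
$$
This vanishes when $h$ is a polynomial, but not in general.

\begin{lemma}\label{node}
We have $\Ch(\theta_a[h])\subseteq\Pi(a)$. Equality holds if the linear parts of $a_1,\dots,a_e$ are linearly independent and the coefficients of $h$ of positive degree are algebraically independent over $\Q$.
\end{lemma}

\begin{proof}
By the chain rule, with all derivatives of $h$ evaluated at $a$,
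\begin{equation}\label{lie}
\begin{split}
\partial_k\theta_a[h]&=\delta\Big(\sum_jh_j\,\partial_ka_j\Big)-\sum_{i,j}h_{ij}\,(\partial_ka_j)\,\delta a_i-\sum_jh_j\,\delta(\partial_ka_j)\\
&=\sum_j(\partial_ka_j)\,\theta_a[h_j].
\end{split}
\end{equation}
So $\theta_a[h]$ is annihilated by every operator $\sum_kY_k\partial_k$, with $Y_k\in K$, that annihilates all the $a_j$. The symbols of these operators cut out $\Pi(a)$. This proves the inclusion.

Assume the additional hypotheses. We first show that the variables $\mathbf y=(y_1,\dots,y_e)$ and the derivatives $\partial^\beta h(\mathbf y)$, $|\beta|\geq0$, are algebraically independent over $\CC$. Suppose
\begin{equation}\label{relation}
R\big(\mathbf y,(\partial^\beta h)_\beta\big)=0
\end{equation}
for a polynomial $R$, and let $k_0$ be the field generated over $\Q$ by its coefficients. Let $\Gamma$ be the set of coefficients of $h$ of positive degree. Choose a finite $\Gamma_0\subset\Gamma$ minimizing the transcendence degree of $k_0(\Gamma_0)$ over $\Q(\Gamma_0)$, after adjoining $h(\mathbf 0)$ to $k_0$. By additivity of transcendence degree, $\Gamma\setminus\Gamma_0$ is algebraically independent over $k_0(\Gamma_0)$. So \eqref{relation} persists when these coefficients are changed arbitrarily. In particular it holds for every polynomial that agrees with $h$ to a certain finite order at the origin. At any other point, such polynomials have arbitrary jets of any given order. Hence $R=0$.

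The $a_j$ are part of a formal coordinate system, so the substitution $\mathbf y=a$ is injective. Thus the $a_j$ and the $(\partial^\beta h)(a)$ are algebraically independent over $\CC$. It follows that the elements $\theta_a[\partial^\beta h]$ are linearly independent over $K$.

Finally, let $P\in\mathcal D$ have order $m$ and principal symbol $\sigma$. Write
$$
\sigma(\eta_1\nabla a_1+\dots+\eta_e\nabla a_e)=\sum_{|\beta|=m}\sigma_\beta\,\eta^\beta.
$$
By iterating \eqref{lie}, $P\theta_a[h]$ equals $\sum_{|\beta|=m}\sigma_\beta\,\theta_a[\partial^\beta h]$ plus a combination of the $\theta_a[\partial^\beta h]$ with $|\beta|<m$. If $P\theta_a[h]=0$, then all $\sigma_\beta$ vanish, so $\sigma$ vanishes on $\Pi(a)$.
\end{proof}

\subsection{Comparing two networks}
\begin{proposition}\label{formal}
Let $\cN$ be irredundant of fan-in $c$. Let $F$ be computed on $\cN$ by formal node functions whose coefficients of positive degree are jointly algebraically independent over $\Q$. If a network $\cN'$ with at most $c$ children per node computes $F$ by formal node functions, then \eqref{three} holds.
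\end{proposition}

\begin{proof}
Let $f_v$ be the value at a vertex $v$ of $\cN$. If $v$ is a node with node function $g_v$ and with values $a$ at its children, put $\theta_v=\theta_a[g_v]$ and $\Pi_v=\Pi(a)$. If $v$ is an input, put $\theta_v=\delta f_v$.

The linear parts of the $g_v$ are generic. By irredundancy, the gradients entering any one node have rank $c$ at the origin, and those entering any two nodes have rank greater than $c$ there. So the $\Pi_v$ are pairwise distinct spaces of dimension $c$. By Lemma \ref{node}, $\Ch(\theta_v)=\Pi_v$ for every node $v$.

Expanding the definition of $\theta_v$ recursively gives
\begin{equation}\label{expand}
\delta f_v=\sum_u\kappa_{vu}\theta_u,\qquad\text{where }\kappa_{vv}=1,\ \text{ and }\kappa_{vu}=0\text{ unless }u\leq v.
\end{equation}
The same expansion holds in $\cN'$, where we write $f'_\mu$ and $\Pi'_\mu$. A linear space contained in a finite union of algebraic sets is contained in one of them. Together with \eqref{ch}, this gives two facts.
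\begin{enumerate}[(A)]
\item Let $\omega=\omega'+\sum_uk_u\theta_u$, where $k_u\in K$. Let $v$ be a node of $\cN$ with $k_v\neq0$ and $\Pi_v\not\subseteq\Ch(\omega')$. Then $\Pi_v\subseteq\Ch(\omega)$. To see this, solve the equation for $\theta_v$.
\item If $\Pi_v\subseteq\Ch(\delta f'_\mu)$, then $\Pi'_\nu=\Pi_v$ for some node $\nu\leq\mu$ of $\cN'$. Indeed, by Lemma \ref{node}, $\Ch(\delta f'_\mu)$ lies in the union of $\{0\}$ and these spaces $\Pi'_\nu$, each of dimension at most $c$.
\end{enumerate}

\textbf{Claim.} Let $v$ be a node of $\cN$ and $\mu$ a vertex of $\cN'$ with $\Pi_v\subseteq\Ch(\delta f'_\mu)$. Then $L(\mu)\geq L(v)$ and $\depth(\mu)\geq\depth(v)$. Moreover, for every node $u\leq v$, the space $\Pi_u$ equals $\Pi'_\nu$ for some node $\nu$ of $\cN'$.

We use induction on $\depth(v)$. Let $v_1,\dots,v_c$ be the children of $v$, with values $a_1,\dots,a_c$. Take $\nu\leq\mu$ as in (B). It has exactly $c$ children $\nu_1,\dots,\nu_c$, and the gradients of their values form a basis of $\Pi_v$. Complete $a$ to a formal coordinate system. The derivatives of $f'_{\nu_l}$ in the added coordinates vanish, so $f'_{\nu_l}=h^{(l)}(a)$ for a series $h^{(l)}$. The matrix $\big(h^{(l)}_j(a)\big)_{l,j}$ is a change of basis of $\Pi_v$, hence invertible. By \eqref{expand},
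$$
\delta f'_{\nu_l}=\theta_a[h^{(l)}]+\sum_u\Big(\sum_jh^{(l)}_j(a)\,\kappa_{v_ju}\Big)\theta_u .
$$
The vertices $v_j$ are distinct. When they are ordered by depth, the matrix $(\kappa_{v_jv_i})_{j,i}$ is triangular with ones on the diagonal. So the coefficients of $\theta_{v_1},\dots,\theta_{v_c}$ in the last display form an invertible $c\times c$ matrix. Some term in the expansion of its determinant is non-zero. After renumbering the $\nu_l$, we may therefore assume that the coefficient of $\theta_{v_i}$ in $\delta f'_{\nu_i}$ is non-zero for every $i$.

Suppose $v_i$ is a node. Since $\Ch(\theta_a[h^{(i)}])\subseteq\Pi_v$ and $\Pi_v\neq\Pi_{v_i}$, fact (A) gives $\Pi_{v_i}\subseteq\Ch(\delta f'_{\nu_i})$. So the induction hypothesis applies to $v_i$ and $\nu_i$. If $v_i$ is an input, the inequalities $L(\nu_i)\geq L(v_i)$ and $\depth(\nu_i)\geq\depth(v_i)$ are trivial. Hence
$$
L(\mu)\geq L(\nu)=\sum_iL(\nu_i)\geq\sum_iL(v_i)=L(v),
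$$
and similarly $\depth(\mu)\geq1+\max_i\depth(\nu_i)\geq\depth(v)$. The last assertion follows from (B) for $u=v$, and from the induction hypothesis for the other nodes $u\leq v$. This proves the claim.

Now let $v$ and $\mu$ be the outputs, so that $f_v=f'_\mu=F$. By \eqref{expand} and (A), the hypothesis of the claim holds. This gives the inequalities for $L$ and for the depth. The inequality for the number of nodes follows because the $\Pi_u$ are distinct.
\end{proof}

\subsection{From formal to smooth node functions}
\begin{proof}[Proof of Theorem \ref{optimal}]
Call a network \emph{small} if it has the same inputs as $\cN$, has at most $c$ children per node, and violates \eqref{three}. Only finitely many such networks have fewer nodes than $\cN$. A network of smaller depth can be replaced by its tree expansion, which is one of finitely many. The same is true of a network with smaller $L$, once consecutive nodes with a single child are merged. So there is a finite list of small networks such that every function computed on a small network is computed on one from the list.

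Let $F$ be as in Proposition \ref{formal}, and let $\cN'$ be on the list. The requirement that $\cN'$ compute $F$ is a system of polynomial equations, one for each coefficient of $F$, in the countably many coefficients of the node functions of $\cN'$. By Proposition \ref{formal} it has no complex solution. Every proper ideal in a polynomial ring over $\CC$ in countably many variables has a zero \cite{Lan}. So some finite subsystem has no solution. Thus there is an $r$ such that no network on the list computes a series agreeing with $F$ up to order $r$.

The coefficients of the output of a network up to order $r$ are polynomials over $\Z$ in the coefficients of its node functions up to order $r$. Let $Z$ be the set of tuples of complex $r$-jets of node functions of $\cN$ whose output agrees up to order $r$ with some output of a network on the list. By Chevalley's theorem, $Z$ is constructible and defined over $\Q$. It omits a point whose coordinates are algebraically independent over $\Q$. So it lies in a hypersurface $\Delta=0$ defined over $\Q$.

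Finally, suppose that smooth node functions on $\cN$ and on a small network compute the same function near $\mathbf p$. Translate the inputs and the values at the nodes so that they all vanish at $\mathbf p$, and take Taylor series. The $r$-jets of the node functions of $\cN$ then lie in $Z$, so $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exponential}]
Let layer $0$ consist of the inputs $x,y,z$. Each of the layers $1,\dots,D$ has three nodes, whose children are the three pairs of vertices of the preceding layer. Take a node of layer $D$ as the output, and discard the nodes that are not $\leq$ it. This network has at most $3D$ nodes and $L=2^D$.

To check irredundancy, we choose linear node functions layer by layer, before discarding any node. Suppose the three linear forms of a layer are a basis, and that all the planes spanned so far by pairs of forms from a common layer are distinct. In each of the three newest planes choose a generic form. These forms are again a basis, and each lies in just one of the planes constructed so far. So the three planes spanned by pairs of them are distinct and new. This completes the induction.

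Choose polynomial node functions without constant terms and with $\Delta\neq0$ at the origin. By Theorem \ref{optimal}, every binary tree computing the output by smooth node functions, even just near the origin, has at least $2^D$ leaves. The tree expansion has exactly that many.
\end{proof}

\end{document}
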